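# Evaluating All Device Clusterings in Large Federated Networks: Optimal Uplink Payload and a Feedback Threshold at High Accuracy

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the clustered federated learning (CFL) scheme of Xu et al., every device uploads a full gradient, so that the server can score any candidate clustering by its average cosine similarity. We determine, up to constant factors, how far this upload can be shortened for worst-case gradients. The server must estimate within a small error $\varepsilon$ the score of every clustering with at most $S$ cooperative clusters. We assume equal dataset sizes, a number $K$ of devices at least a fixed power of $S/\varepsilon$, and a model dimension at least of order $\varepsilon^{-2}\ln K$. With unlimited interaction, the optimal payload is $\Theta\big(\varepsilon^{-2}\ln(1+\varepsilon\sqrt{S\ln S})\big)$ bits per device, and one broadcast attains it. If the server broadcasts at most a small constant times $\varepsilon^{-2}S\ln S$ bits in total, the optimal payload is $\Theta(\varepsilon^{-2}\ln S)$, as with no feedback at all. When $S\ln S\le\varepsilon^{-2}$, a constant factor more feedback lowers the payload to the optimal $\Theta(\varepsilon^{-1}\sqrt{S\ln S})$. The bounds are information-theoretic and do not restrict computation.**

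***Index Terms*—Clustered federated learning, cosine similarity, communication lower bounds, feedback, quantization**

## I. Introduction

Clustered federated learning (CFL) trains a separate model for each group of devices with compatible data, and measures compatibility by the cosine similarity of local gradients [2]. Xu et al. [1] adapted this approach to wireless networks. From a convergence analysis they obtained a cluster utility that combines the average cosine similarity with a reward for participation, and they optimized it by coalition formation. Their scheme begins with one full gradient upload from every device, which is assumed to succeed. Because this step is slow, it is performed only once. The server then evaluates all candidate clusterings from the stored gradients.

Which candidates are feasible or attractive depends on channels, deadlines and bandwidth. A replacement for the full upload should therefore preserve the score of every clustering within the cluster budget $S$. Several known methods do so.

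- All pairwise inner products of $K$ high-dimensional unit vectors can be stored to accuracy $\varepsilon\ge K^{-0.49}$ with $\Theta(\varepsilon^{-2}\ln K)$ bits per vector [3]. The related dimension problem was recently settled in [4].
- The clustering score is an affine function of the $k$-means cost. It is therefore preserved by a random projection to $O(\varepsilon^{-2}\ln(S/\varepsilon))$ real coordinates [5].
- It is also preserved by $\lceil S/\varepsilon\rceil$ principal components [6], provided that the devices are told the principal directions.

Communication and space bounds for clustering appear in [7]–[10]. They concern computing a good solution or the cost of a set of centers, rather than the scores of all prescribed partitions. To our knowledge, neither the optimal number of uplink bits for the latter task nor the downlink needed to attain it has been published.

This paper studies both quantities. Under the assumptions of Section II, namely equal dataset sizes, small $\varepsilon$, and sufficiently large $K$ and model dimension, we obtain the following results.

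- **Optimal payload.** Every interactive protocol needs $\Omega\big(\varepsilon^{-2}\ln(1+\varepsilon\sqrt{S\ln S})\big)$ bits per device. A protocol with one broadcast matches this bound for every $S\ge2$.
- **Short feedback does not help.** If the total feedback is at most $c\,\varepsilon^{-2}S\ln S$ bits, over any number of rounds, the optimal payload is $\Theta(\varepsilon^{-2}\ln S)$.
- **A threshold.** A broadcast of $O(\varepsilon^{-2}S\ln S)$ bits allows a payload of $O(\varepsilon^{-1}\sqrt{S\ln S})$. For $S\ln S\le\varepsilon^{-2}$, the entire benefit of feedback thus appears within a constant-factor range of feedback lengths.

Several ideas are borrowed. Dividing the input into probe vectors and information-carrying vectors follows Alon and Klartag [3], as does the use of Hargé's inequality to control constrained Gaussian noise. Our feedback bound uses the symmetric strong data-processing inequality of [11], [12], of which we include a short proof with an unspecified constant. Sampling from a shared codebook is standard [13]. Treating the top of a spectrum separately from its tail is familiar from [6], [14].

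Section II defines the model. Section III gives the lower bounds, Section IV gives the matching protocols, and Section V concludes. The longer proofs are in the Appendix.

## II. System Model

Table I lists the main symbols. The letters $c$ and $C$ denote positive absolute constants that may change between occurrences. Information is measured in nats and message length in bits. For matrices, $\|\cdot\|$ is the operator norm.

**TABLE I. Main symbols**

| Symbol | Meaning |
|---|---|
| $K$, $d_0$ | Number of devices, model dimension |
| $S$, $\varepsilon$ | Budget of cooperative clusters, accuracy |
| $n$, $m$ | $S\ln S$ and $K/S$ |
| $x_k$ | Normalized gradient of device $k$ |
| $A(V)$, $\Phi(\Pi)$ | Average cosine similarity of a cluster, of a partition |
| $R$, $F$ | Uplink bits per device, total downlink bits |

### A. Learning Model

**Assumption 1.** *All local datasets have the same size, and all gradients at the initial model are nonzero.*

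Let $x_k\in\mathbb R^{d_0}$ be the gradient of device $k$, scaled to unit length. Every family of unit vectors arises in this way, already for quadratic losses. For vectors $y_k$ and a set $V$ of devices, write $y_V=\sum_{k\in V}y_k$. The cluster similarity of [1, Eq. (13)] and its average over the devices are

$$
A(V)=\frac{\|x_V\|^2}{|V|^2},\qquad \Phi(\Pi)=\frac1K\sum_{V\in\Pi}|V|\,A(V).\tag{1}
$$

The objective in [1, Eq. (18a)] is a fixed multiple of $\Phi(\Pi)$ plus a term that does not involve the gradients. As in [1, Eq. (17)], a partition $\Pi$ is *admissible* if at most $S$ of its clusters contain more than one device.

### B. Communication Model

The server and the devices share a source of randomness that is independent of the gradients. A protocol has finitely many rounds. In each round the devices may upload messages, and the server may then broadcast.

An upload depends on the sender's gradient, the shared randomness and the earlier broadcasts. It belongs to a prefix-free set determined by the shared randomness, those broadcasts and the sender's earlier messages. Devices do not hear one another.

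The *payload* $R$ is the expected total number of uploaded bits divided by $K$, maximized over all inputs. A protocol uses *feedback* at most $F$ if, for each value of the shared randomness, the entire sequence of broadcasts takes at most $2^F$ values.

### C. Problem Formulation

At the end, the server outputs a function $\widehat\Phi$. The protocol is *$\varepsilon$-accurate* if, for every input, with probability at least $2/3$,

$$
|\widehat\Phi(\Pi)-\Phi(\Pi)|\le\varepsilon\quad\text{for all admissible }\Pi.\tag{2}
$$

Let $R^*(F)$ be the infimum of the payloads of $\varepsilon$-accurate protocols with feedback at most $F$.

**Assumption 2.** *We have $S\ge2$, $0<\varepsilon\le\varepsilon_0$, $K\ge(S/\varepsilon)^{C_0}$ and $d_0\ge C_0\varepsilon^{-2}\ln K$. Here $\varepsilon_0$ is a sufficiently small and $C_0$ a sufficiently large absolute constant.*

Both assumptions hold throughout, although only the lower bounds use the condition on $d_0$. Define

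$$
R_0=\frac{\ln S}{\varepsilon^2},\qquad R_\infty=\frac{\ln(1+\varepsilon\sqrt n)}{\varepsilon^2},\qquad F_0=\frac{n}{\varepsilon^2}.\tag{3}
$$

## III. Lower Bounds on the Payload

Both lower bounds extract inner products from pairs of partitions. Let $\Theta$ be a set of at most $S$ labels, arranged in opposite pairs $\pm\theta$. Some devices, called *probes*, form groups $P_\theta$ of a common size $q$. Their mean gradients satisfy $\mu_{-\theta}=-\mu_\theta$. Each remaining device, called a *data device*, receives a label $\theta_k$. Put

$$
Q_\theta=\{k:\theta_k=\theta\},\qquad \Pi^\pm=\{P_{\pm\theta}\cup Q_\theta:\theta\in\Theta\}.
$$

**Lemma 1.** *The partitions $\Pi^\pm$ are admissible. With $\lambda_k=q/(q+|Q_{\theta_k}|)$,*

$$
K\big(\Phi(\Pi^+)-\Phi(\Pi^-)\big)=4\sum_{k\ \mathrm{data}}\lambda_k\langle\mu_{\theta_k},x_k\rangle.\tag{4}
$$

*Proof:* There are at most $S$ clusters. The one indexed by $\theta$ contributes $\|{\pm q\mu_\theta}+x_{Q_\theta}\|^2/(q+|Q_\theta|)$ to $K\Phi(\Pi^\pm)$. Subtract and sum over $\theta$. ∎

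### A. Unlimited Feedback

**Theorem 1.** *Every $\varepsilon$-accurate protocol has payload $R\ge cR_\infty$, whatever its feedback and number of rounds.*

*Proof:* This is proved in Appendix A.

In this construction the probes are public, and they can be regrouped in exponentially many ways. Together, the resulting scores reveal a constant fraction of the information in random sign vectors of length $\Omega(R_\infty)$ held by the data devices.

### B. Limited Feedback

**Theorem 2.** *There is an absolute constant $c_1>0$ such that every $\varepsilon$-accurate protocol with feedback $F\le c_1F_0$ has payload $R\ge cR_0$.*

*Proof:* This is proved in Appendix B.

Here the probe directions are random, and each data device is weakly correlated with one of them. Accurate scores identify that direction for most devices, which requires $\Omega(\ln S)$ nats per device. We show that a short upload supplies only $O(\varepsilon^2(R+1+F/S))$.

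## IV. Protocol Design

### A. Common Steps

All our protocols estimate individual clusters. With probability at least $2/3$ they achieve

$$
|\widehat A(V)-A(V)|\le C\varepsilon\Big(1+\frac m{|V|}\Big)\quad\text{for every nonempty }V.\tag{5}
$$

Estimates are clipped to $[0,1]$, and singletons receive their exact value $1$. Substituting into (1) gives an error of at most $2C\varepsilon$ for every admissible partition. Dividing $\varepsilon$ by a constant then gives (2), and changes the quantities in (3) only by constant factors.

*Projection.* Each device multiplies $x_k$ by a shared Gaussian matrix with $d=\lceil S^2/\varepsilon^2\rceil$ rows and normalizes the result. Appendix C shows that this changes $A$ only within the tolerance (5). We continue to write $x_k\in\mathbb R^d$ for the result.

*Pilots.* In the protocols with feedback, $L$ devices are sampled uniformly and independently using the shared randomness. Each uploads its vector, rounded coordinatewise toward zero with Euclidean error at most $L^{-1/2}$. Call these vectors $\hat x_1,\dots,\hat x_L$. The number $L$ is a sufficiently large fixed power of $\lceil S/\varepsilon\rceil$. By Assumption 2, this step adds $O(1)$ to the payload.

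*Codebooks.* Let $\gamma$ denote a standard Gaussian vector of the relevant dimension.

**Lemma 2.** *Let $a$ be a vector, and let $\kappa$ be an even function with values in $[0,1]$ and $Z_\kappa=\mathbb E\kappa(\gamma)>0$. Scan shared independent standard Gaussian vectors $Y$. With $g=Y-a$, accept $Y$ with probability*

$$
\kappa(g)\,e^{\langle a,g\rangle}\,\mathbf 1\{\langle a,g\rangle\le0\}.
$$

*Each trial succeeds with probability at least $Z_\kappa e^{-\|a\|^2/2}/2$. The accepted $g$ has density at most $2\kappa/Z_\kappa$ relative to the standard Gaussian law.*

*Proof:* Before acceptance, $g$ has relative density $e^{-\langle a,g\rangle-\|a\|^2/2}$. Multiplying by the acceptance probability gives $e^{-\|a\|^2/2}\kappa(g)\mathbf 1\{\langle a,g\rangle\le0\}$. Both claims follow because $\kappa$ is even. ∎

The index of the first accepted vector conveys $Y=a+g$. If trials succeed with probability $p$, its Elias code has expected length $O(1+\ln(1/p))$.

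### B. A Short Broadcast

Algorithm 1 does not broadcast the principal directions accurately. It broadcasts one noisy measurement matrix, and the server, which knows the noise, compensates for it during decoding.

> **Algorithm 1. Evaluation with a short broadcast**
>
> 1. Perform the projection and pilot steps. Set $t=\lceil\sqrt n/\varepsilon\rceil$.
> 2. Let $(\lambda_i,u_i)$, $i\le p$, be the eigenpairs of $\widehat\Sigma=L^{-1}\sum_l\hat x_l\hat x_l^{\mathsf T}$ with $\lambda_i>400^2/t$. Let $M_0\in\mathbb R^{t\times d}$ have rows $t\sqrt{\lambda_i}\,u_i^{\mathsf T}$ for $i\le p$, followed by zero rows.
> 3. The server applies Lemma 2 with $a=M_0$ and $\kappa=1$, and broadcasts the index of $M=M_0+G$. It aborts the protocol if $\lceil10e^{t^2/2}\rceil$ trials fail.
> 4. Device $k$ uploads two independent unbiased roundings $Y_k,Y_k'$ of $Mx_k$. Coordinates are rounded independently to neighboring integers and sent in signed unary code.
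> 5. The server sets $\widehat A(V)=Y_V^{\mathsf T}NY_V'/|V|^2$, with $N$ defined in (13).

**Theorem 3.** *Algorithm 1 achieves (5) with payload $O(\sqrt n/\varepsilon)$ and feedback $O(F_0)$.*

*Proof:* This is proved in Appendix D.

### C. Noise Shaping

If $n\le\varepsilon^{-2}$, Theorem 3 matches Theorem 1. For larger $n$, we penalize quantization noise that has a large inner product with the gradients of other devices.

> **Algorithm 2. Evaluation with plain or shaped noise**
>
> 1. Perform the projection step.
> 2. *Plain version:* set $t=R_0$ and $\kappa=1$.
>
>    *Shaped version:* collect and broadcast the pilots. Set $t=R_\infty$, $u=\sqrt{2\ln(\varepsilon^2n)}$, and
>    $$\widehat H(g)=\frac nL\sum_{l=1}^L\big(|\langle\hat x_l,g\rangle|-u\big)_+,\qquad \kappa(g)=e^{-\widehat H(g)}\mathbf 1\{\|g\|\le2\sqrt d\}.$$
> 3. Device $k$ applies Lemma 2 twice with $a=\sqrt t\,x_k$ and uploads the indices of $Y_k,Y_k'$. All codebooks are independent.
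> 4. The server sets $\widehat A(V)=\langle Y_V,Y_V'\rangle/(t|V|^2)$.

**Theorem 4.** *The plain version achieves (5) with payload $O(R_0)$ and no feedback. If $n>\varepsilon^{-2}$, the shaped version achieves (5) with payload $O(R_\infty)$ and one broadcast of at most $(S/\varepsilon)^C$ bits.*

*Proof:* This is proved in Appendix E.

### D. Comparison of the Regimes

Theorems 1–4 combine as follows.

**Corollary 1.** *Under Assumptions 1 and 2,*

$$
R^*(F)=\begin{cases}
\Theta(\varepsilon^{-2}\ln S),&0\le F\le c_1F_0,\\[2pt]
\Theta(\varepsilon^{-1}\sqrt{S\ln S}),&F\ge CF_0\ \text{ and }\ S\ln S\le\varepsilon^{-2},\\[2pt]
\Theta\big(\varepsilon^{-2}\ln(1+\varepsilon\sqrt{S\ln S})\big),&F\ge(S/\varepsilon)^C.
\end{cases}
$$

**TABLE II. Order of the optimal payload**

| Cluster budget | $F\le c_1F_0$ | Unlimited feedback |
|---|---|---|
| $S$ constant | $\varepsilon^{-2}$ | $\varepsilon^{-1}$ |
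| $S\ln S\asymp\varepsilon^{-2}$ | $\varepsilon^{-2}\ln(1/\varepsilon)$ | $\varepsilon^{-2}$ |
| $S\asymp\varepsilon^{-2}$ | $\varepsilon^{-2}\ln(1/\varepsilon)$ | $\varepsilon^{-2}\ln\ln(1/\varepsilon)$ |
| $S\ge\varepsilon^{-3}$ | $\varepsilon^{-2}\ln S$ | $\varepsilon^{-2}\ln S$ |

## V. Conclusion

In large networks, the full gradient upload that precedes clustering in [1] can be replaced by $O(R_\infty)$ bits per device, and no amount of interaction improves this order. Feedback below $c_1F_0$ bits gives at most a constant-factor benefit. When $S\ln S\le\varepsilon^{-2}$, a constant factor more gives the full benefit.

The lower bounds concern the evaluation of all partitions, and finding one good partition may be easier. The codebook searches take exponential time, and the constants are not intended for networks as small as those simulated in [1]. For $S\ln S\gg\varepsilon^{-2}$, we have not determined the least feedback that attains the optimal payload.

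## Appendix

### A. Proof of Theorem 1

Replace $S$ by the largest power of two not exceeding it, and write $S=2^\ell$. This changes $R_\infty$ by at most a constant factor. Let $\delta=2\varepsilon/c_0$, where $c_0\le1/4$ is the absolute constant in (9) below. We may assume $\delta\le1/2$. Put $\Lambda=\delta^2S\ell$.

*1) Parameters.* We choose integers $1\le b\le\ell$ and $r\ge1$ such that $J=S2^{-b}$, $a=rb$ and $D=Ja$ satisfy

$$
a\ge\ell,\qquad \delta^2rD\le\ell,\qquad D\ge\frac{\ln(1+\sqrt\Lambda)}{16\delta^2}.\tag{6}
$$

If $\Lambda\le1$, take $b=1$ and $r=\lfloor\ell/\sqrt\Lambda\rfloor\ge\ell$. Then $D=Sr/2\ge\sqrt\Lambda/(4\delta^2)$ and $\delta^2rD\le\ell/2$.

If $\Lambda>1$, take the least $b$ with $b2^b\ge4\Lambda$. Since $\ell2^\ell\ge4\Lambda$, we have $2\le b\le\ell$, and minimality gives $b2^b<16\Lambda$. Take $r=\lceil\ell/b\rceil\le2\ell/b$. Then

$$
\delta^2rD\le\frac{4\Lambda\ell}{b2^b}\le\ell,\qquad D\ge S\ell2^{-b}\ge\frac b{16\delta^2}.
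$$

Also $4^b\ge4\Lambda$, so $b\ge\log_2(1+\sqrt\Lambda)$. This proves (6). By (6) and Assumption 2, $D\le d_0$ and $Sr\le K/2$.

*2) The instance.* Index the coordinates by $(j,l,i)\in[J]\times[r]\times[b]$, and call $j$ the group of a coordinate. Let $q=r\lfloor K/(2Sr)\rfloor$. For each type $(j,l,\omega)$ with $\omega\in\{\pm1\}^b$, create $q/r$ probes with gradient $b^{-1/2}\sum_i\omega_ie_{jli}$.

There remain $K_1=K-Sq$ data devices, and $K/2\le K_1\le3Sq$. They hold $z_k/\sqrt D$, where the $z_k$ are the rows of a uniform matrix $Z\in\{\pm1\}^{K_1\times D}$.

The $S$ labels are $\theta=(j,\tau)\in[J]\times\{\pm1\}^b$, with $-\theta=(j,-\tau)$. For $\sigma\in\{\pm1\}^D$, let $v_{\sigma,\theta}$ have entries $\sigma_{jli}\tau_i$ in group $j$ and zeros elsewhere. Let $P_\theta$ consist of the probes of the $r$ types $(j,l,(\sigma_{jli}\tau_i)_i)$, $l\in[r]$. For each $\sigma$, these sets partition the probes, have size $q$, and have means $v_{\sigma,\theta}/(r\sqrt b)$.

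*3) Linear functionals determined by the scores.* Fix any $W\in\{\pm1\}^{K_1\times D}$ with rows $w_k$. Draw $\sigma$ uniformly, and let $\theta_k$ maximize $\langle v_{\sigma,\theta},w_k\rangle$. Break ties uniformly and independently. By Lemma 1,

$$
K\,\mathbb E\big[\Phi(\Pi^+)-\Phi(\Pi^-)\big]=\alpha\langle\Psi_W,Z\rangle,\qquad\alpha=\frac4{r\sqrt{bD}},\tag{7}
$$

where row $k$ of $\Psi_W$ is $\mathbb E[\lambda_kv_{\sigma,\theta_k}]$.

The inner products being maximized depend only on the coordinatewise product $\sigma\circ w_k$, which is uniform. Consider permuting the groups, and flipping all coordinates with given $(j,i)$. These operations preserve its law and the maximum, and they act transitively on the labels. Hence $\theta_k$ is uniform and independent of the maximum.

Let $y$ be a unit vector, with part $y_j$ in group $j$, and let $\theta=(j,\tau)$. Conditioning on an event of probability $1/S$ gives, for $\eta>0$,

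$$
\mathbb E\big[e^{\eta|\langle y,v_{\sigma,\theta}\rangle|}\,\big|\,\theta_k=\theta\big]\le2Se^{\eta^2\|y_j\|^2/2}.
$$

By Jensen's inequality and optimization over $\eta$, the conditional mean of $|\langle y,v_{\sigma,\theta}\rangle|$ is at most $\|y_j\|\sqrt{2\ln(2S)}$. Averaging over $\theta$ shows that each row of $\Psi_W$ has norm at most $\sqrt{2\ln(2S)/J}$. Therefore

$$
\|\Psi_W\|_F\sqrt{K_1D}\le\Gamma:=K_1\sqrt{2a\ln(2S)}.\tag{8}
$$

*4) The functional is large when $W=Z$.* Let $\mathfrak m=\mathbb E\max_\theta\langle v_{\sigma,\theta},w_k\rangle$. A sum of $h$ independent signs has mean absolute value at least $\sqrt{h/3}$. Optimizing over $\tau$ in one group thus gives $\mathfrak m\ge b\sqrt{r/3}=\sqrt{ab/3}$.

Next let $p=1+\ell-b\le a$, and split each group into $p$ blocks of size at least $a/(2p)$. The signs of the block sums of $\sigma\circ w_k$, chosen randomly at zero, are uniform and independent of their absolute values. All $p$ signs in a group agree with probability $2^{1-p}=1/J$. So they agree in some group with probability at least $1/2$. Using $\tau=\pm(1,\dots,1)$ in the first such group gives $\mathfrak m\ge\frac12\sqrt{ap/6}$. As $b+p>\ell$, we conclude that $\mathfrak m\ge\sqrt{a\ell/48}$.

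When $W=Z$ is uniform, the labels are independent, uniform, and independent of all the maxima. Jensen's inequality gives $\mathbb E\lambda_k\ge q/(q+1+K_1/S)\ge1/5$. Hence, for an absolute constant $c_0>0$,

$$
\mathbb E\langle\Psi_Z,Z\rangle\ge K_1\mathfrak m/5\ge4c_0\Gamma.\tag{9}
$$

Call $Z$ *good* if $\langle\Psi_Z,Z\rangle\ge2c_0\Gamma$. By (8) this inner product never exceeds $\Gamma$, so $Z$ is good with probability at least $2c_0$.

*5) Information.* By (6), $\alpha\Gamma=4K_1\sqrt{2\ln(2S)/(rD)}\ge2\delta K$. Suppose one function $\widehat\Phi$ satisfies (2) both for a good $Z_0$ and for another input $Z'$. Then (7) gives

$$
|\langle\Psi_{Z_0},Z_0-Z'\rangle|\le4\varepsilon K/\alpha\le c_0\Gamma,
$$

so $\langle\Psi_{Z_0},Z'\rangle\ge c_0\Gamma$. By (8) and Hoeffding's inequality, at most a fraction $e^{-c_0^2K_1D/2}$ of all $Z'$ have this property.

Consider the event that $Z$ is good and the output satisfies (2). It has probability at least $c_0$. If $Z$ and the output were independent, it would have probability at most $e^{-c_0^2K_1D/2}$. Data processing for relative entropy gives

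$$
I(Z;\widehat\Phi)\ge c_0^3K_1D/2-\ln2.
$$

The output is determined by the uploads and the shared randomness. Prefix-freeness therefore gives $I(Z;\widehat\Phi)\le KR\ln2$. Thus $R\ge cD\ge cR_\infty$. ∎

### B. Proof of Theorem 2

Let $s=\lfloor S/2\rfloor$, and let $\Xi=(\xi_1,\dots,\xi_s)$ consist of independent uniform vectors in $\{\pm1\}^D$. For $\theta=(j,\tau)\in[s]\times\{\pm1\}$, write $\xi_\theta=\tau\xi_j$. A *$\beta$-correlated copy* of a sign vector is obtained by flipping each coordinate independently with probability $(1-\beta)/2$.

**Lemma 3.** *Let $\theta$ be uniform and independent of $\Xi$, and let $z$ be a $\beta$-correlated copy of $\xi_\theta$, where $0<\beta\le1/2$. Suppose $\Omega=\omega(\Xi)$ takes at most $2^F$ values and $U=f(z,\Omega)$ takes at most $2^t$ values. Then*

$$
I(\theta;U\mid\Xi)\le C\beta^2(t+F/s).
$$

*Proof:* Let $P^0_{U|\Omega}$ be the law of $U$ when $z$ is replaced by an independent uniform vector. Then $I(\theta;U\mid\Xi)$ is at most the average over $\theta$ of

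$$
\Delta_\theta=\mathbb E\,\mathrm{KL}\big(P_{U|\Xi,\theta}\,\|\,P^0_{U|\Omega}\big).
$$

Fix $\theta$, and write $x=\xi_\theta$ and $T=(\Omega,U)$. Data processing and the chain rule give

$$
\Delta_\theta\le I(x;U\mid\Omega)+I(z;\Omega)=I(x;z)-I(x;z\mid T).
$$

We now prove the following form of the inequality of [11], [12]:

$$
I(x;z)-I(x;z\mid T)\le C\beta^2\big(I(x;T\mid z)+I(z;T\mid x)\big).\tag{10}
$$

Let $\tanh\zeta=\beta$. Let $\iota(\zeta,h)$ be the mutual information of the law $Q_h(a,b)\propto e^{\zeta ab+h_1a+h_2b}$ on $\{\pm1\}^2$, with infinite $h_i$ understood as limits. For finite arguments, $\iota$ is analytic, nonnegative, and zero at $\zeta=0$. Hence $\iota/\zeta^2$ is analytic, and it is invariant under $h\mapsto-h$. Taylor's theorem for $\|h\|\le1$, and the bound $\iota(\zeta,0)\le\beta^2$ otherwise, give

$$
\iota(\zeta,0)-\iota(\zeta,h)\le C\beta^2\min\{1,\|h\|^2\}.
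$$

Under $Q_h$, the conditional mean of $a$ given $b$ is $\tanh(\zeta b+h_1)$. Pinsker's inequality gives $\mathrm{KL}(Q_h(\cdot\mid b)\|Q_0(\cdot\mid b))\ge c\min\{1,h_1^2\}$ for both values of $b$. The symmetric bound holds for $h_2$.

Put $T_i=(T,x_{<i},z_{>i})$. The probability of each value of $T$ given $(x,z)$ is a function of $x$ times a function of $z$. Summing over $x_{>i}$ and $z_{<i}$ shows that the law of $(x_i,z_i)$ given $T_i$ is some $Q_h$. Averaging the preceding bounds yields

$$
I(x_i;z_i)-I(x_i;z_i\mid T_i)\le C\beta^2\big(I(x_i;T_i\mid z_i)+I(z_i;T_i\mid x_i)\big).
$$

The chain rule gives $\sum_iI(x_i;z_i\mid T_i)\le I(x;z\mid T)$. Independence of the coordinate pairs gives

$$
I(x_i;T_i\mid z_i)\le I(x_i;T\mid x_{<i},z),\qquad I(z_i;T_i\mid x_i)\le I(z_i;T\mid z_{>i},x).
$$

Summing over $i$ proves (10).

Finally, $I(x;T\mid z)=I(x;\Omega\mid z)\le I(x;\Omega)$ and $I(z;T\mid x)\le t\ln2$. Since the $\xi_j$ are independent, $\sum_jI(\xi_j;\Omega)\le F\ln2$. Averaging over $\theta$ proves the lemma. ∎

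*1) The instance.* Take $\beta=100\varepsilon$, $D=d_0$ and $q=\lfloor K/(4s)\rfloor$. For each label $\theta$, let $q$ probes hold $\xi_\theta/\sqrt D$. Each of the other $K_1=K-2sq\ge K/2$ devices draws an independent uniform label $\theta_k$. It holds $z_k/\sqrt D$, where $z_k$ is an independently generated $\beta$-correlated copy of $\xi_{\theta_k}$.

*2) Accurate scores reveal the labels.* Call a labeling *balanced* if every class has size in $[0.99q,1.01q]$. In that case $0.49\le\lambda_k\le0.51$. Under Assumption 2, each of the following holds with probability at least $0.99$:

- The true labeling is balanced, by Chebyshev's inequality.
- Every $\langle\xi_\theta,z_k\rangle/D$ is within $0.01\beta$ of its mean given the labels, by Hoeffding's inequality. This mean is $\beta$ for $\theta=\theta_k$ and is nonpositive otherwise.

On the event (2), Lemma 1 gives the server the sum $\sum_k\lambda_k\langle\xi_{\theta_k'},z_k\rangle/D$ for every labeling $(\theta'_k)$, with error at most $\varepsilon K/2\le0.01\beta K_1$. Let it choose the balanced labeling with the largest estimate. If a fraction $\pi$ of the chosen labels is correct, then on these three events

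$$
0.51(\pi+0.01)\ge0.49\cdot0.99-0.02,
$$

so $\pi\ge0.9$.

Call the complete upload of a device *short* if it has at most $200R$ bits. By Markov's inequality, with probability at least $0.9$ at most $0.1K_1$ uploads are not short. Hence, with probability at least $0.54$, at least $0.8K_1$ data devices have both a short upload and a correctly recovered label.

*3) Removing the interaction.* Fix the shared randomness and $\Xi$. For each possible broadcast sequence $\omega$, let $U_k^\omega$ be the upload that device $k$ would produce on receiving $\omega$. Define

$$
a_k^\omega=\mathbb E\Big[\mathbf 1\{U_k^\omega\text{ short}\}\max_\theta\mathbb P(\theta_k=\theta\mid U_k^\omega)\Big].
$$

Apply the decoder to these uploads, with an arbitrary output if they are inconsistent with $\omega$. Let $X^\omega$ count the data devices with a short upload and a correct label. The pairs $(\theta_k,U_k^\omega)$ are independent. Conditioning first on all uploads therefore gives, for $\eta>0$,

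$$
\mathbb Ee^{\eta X^\omega}\le\prod_k\big(1+(e^\eta-1)a_k^\omega\big).
$$

Thus $X^\omega>\sum_ka_k^\omega+0.05K_1$ has probability at most $e^{-K_1/200}$. Since $F\le c_1F_0$, Assumption 2 gives $2^Fe^{-K_1/200}\le0.01$. Combining a union bound over $\omega$ with Step 2, we find that with probability at least $1/2$ over $\Xi$ and the shared randomness, some $\omega$ satisfies $K_1^{-1}\sum_ka_k^\omega\ge3/4$.

*4) Information.* Let $\widetilde U_k^\omega$ equal $U_k^\omega$ if it is short, and a special symbol otherwise. It takes at most $2^{200R+1}$ values. Let $i_k^\omega=I(\theta_k;\widetilde U_k^\omega)$, still with $\Xi$ and the shared randomness fixed. Fano's inequality gives

$$
i_k^\omega\ge\mathrm{kl}\Big(\max\Big\{a_k^\omega,\frac1{2s}\Big\}\,\Big\|\,\frac1{2s}\Big),
$$

where $\mathrm{kl}$ is the binary relative entropy. The right side is convex and nondecreasing in $a_k^\omega$. Hence

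$$
\mathbb E\max_\omega\frac1{K_1}\sum_ki_k^\omega\ge\frac12\,\mathrm{kl}\Big(\frac34\,\Big\|\,\frac1{2s}\Big)\ge c\ln S.
$$

For fixed shared randomness, the maximizing $\omega$ is a function of $\Xi$ alone. Lemma 3 therefore applies to each device and gives

$$
c\ln S\le C\varepsilon^2(R+1+F/S).
$$

For sufficiently small $c_1$ and $\varepsilon_0$, this implies $R\ge cR_0$. ∎

### C. Estimates Used by Both Algorithms

Write $v=|V|$ and $\ell_v=\ln(eK/v)$. To prove (5), we must estimate $\|x_V\|^2$ within $C\varepsilon v(m+v)$. The function $v\ell_v$ is increasing on $(0,K]$. Treating $v\le m$ and $v>m$ separately gives

$$
v\ell_v\le C(m+v)\ln S,\qquad\sqrt{vK\ell_v}\le C(m+v)\sqrt n.\tag{11}
$$

*Projection.* Let $G_0$ have independent $\mathcal N(0,1/d)$ entries. For unit vectors $x,y$, the inner product $\langle G_0x,G_0y\rangle$ has mean $\langle x,y\rangle$ and variance at most $2/d$. Normalization changes it by at most

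$$
\big|1-\|G_0x\|\|G_0y\|\big|\le\max\big\{|1-\|G_0x\|^2|,\ |1-\|G_0y\|^2|\big\}.
$$

Each entry of the Gram matrix thus has mean squared error $O(1/d)$. With probability $0.99$, the Gram matrix changes by at most $CK/\sqrt d\le C\varepsilon m$ in Frobenius norm. Every $\|x_V\|^2$ then changes by at most $C\varepsilon mv$.

*Independent noise.* Let $g_k,g_k'\in\mathbb R^{d'}$ be independent, each satisfying $\mathbb Ee^{\langle w,g\rangle}\le e^{\|w\|^2/2}$ for all $w$. Fix a vector $w$ and a matrix $T$ with $\|T\|\le1$. Each of the bounds

$$
|\langle w,g_V\rangle|\le\|w\|\sqrt{2vy},\qquad|g_V^{\mathsf T}Tg_V'|\le2v(d'+y)\tag{12}
$$

fails with probability at most $2e^{-y}$. The first is the Chernoff bound. The second follows from

$$
\mathbb Ee^{\pm g_V^{\mathsf T}Tg_V'/(2v)}\le\mathbb Ee^{\|g_V'\|^2/(8v)}=\mathbb Ee^{\langle\gamma,g_V'\rangle/(2\sqrt v)}\le\mathbb Ee^{\|\gamma\|^2/8}\le e^{d'}.
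$$

*Union bound.* There are at most $e^{v\ell_v}$ sets of size $v$. Suppose a bound for a given $V$ fails with probability at most $C^ve^{-y}$. With $y=C'v\ell_v$ and $C'$ large, it then holds for all $V$ simultaneously with probability $0.99$. If $d'\le m$, the second bound in (12) becomes $Cv(m+v)\ln S$.

### D. Proof of Theorem 3

*1) Message lengths.* Since $\operatorname{tr}\widehat\Sigma\le1$, we have $p\le t/2$ and $\|M_0\|_F\le t$. By Lemma 2, the server aborts with probability at most $e^{-5}$. Otherwise $G$ has density at most $2$ relative to a standard Gaussian matrix. The broadcast has $O(t^2)=O(F_0)$ bits.

Let $\Sigma=K^{-1}\sum_kx_kx_k^{\mathsf T}$. The Cauchy–Schwarz inequality gives

$$
\frac1K\sum_k\|M_0x_k\|_1\le t\sum_{i\le p}\sqrt{\lambda_i\,u_i^{\mathsf T}\Sigma u_i}\le t.
$$

Also $\mathbb E\|Gx_k\|_1\le2t$, and rounding adds at most $t$. The payload is therefore $O(t)$.

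In the rest of the proof we treat $G$ as standard Gaussian. The true failure probabilities are at most twice as large.

*2) The decoder.* We have $\mathbb E\|\widehat\Sigma-\Sigma\|_F\le3/\sqrt L$, so $\|\widehat\Sigma-\Sigma\|\le1/t$ with probability $0.99$. Assume this event.

In an eigenbasis of $\widehat\Sigma$, write $x_k=(a_k,b_k)$ with $a_k\in\mathbb R^p$. Correspondingly write $G=(G_1,G_2)$ and $M=(B,G_2)$. The matrices $B$ and $G_2$ are independent. Put $E=\operatorname{diag}(\sqrt{\lambda_i})_{i\le p}$. The diagonal blocks of $\Sigma$ satisfy

$$
\Sigma_a\preceq2E^2,\qquad\|\Sigma_b\|\le C/t,\qquad\operatorname{tr}\Sigma_b\le1.
$$

Since $\mathbb E\|G_1\|\le2\sqrt t$, we have $\|G_1\|\le200\sqrt t$ with probability $0.99$. Fix such a $G_1$. The eigenvalue threshold gives $tE\succeq400\sqrt t\,I$, so $\|Bw\|\ge t\|Ew\|/2$ for all $w$. Hence the pseudoinverse satisfies $\|EB^+\|\le2/t$ and $\|B^+\|^2\le1/t$. Define

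$$
N=(B^+)^{\mathsf T}B^++\frac{1-\|B^+\|_F^2}{t-p}\,(I-BB^+),\tag{13}
$$

which is $I/t$ if $p=0$. Then

$$
N\succeq0,\quad\operatorname{tr}N=1,\quad\|N\|\le2/t,\quad NB=(B^+)^{\mathsf T},\quad B^{\mathsf T}NB=I.
$$

With $w_k=(B^+)^{\mathsf T}a_k$, the error before rounding is

$$
\begin{aligned}
\mathcal E(V)&=(Mx_V)^{\mathsf T}N(Mx_V)-\|x_V\|^2\\
&=2w_V^{\mathsf T}G_2b_V+\big(b_V^{\mathsf T}G_2^{\mathsf T}NG_2b_V-\|b_V\|^2\big).
\end{aligned}\tag{14}
$$

*3) A uniform bound on (14).* We use Chevet's inequality [17]. For bounded sets $\mathcal A,\mathcal B$ and a standard Gaussian matrix $G'$,

$$
\mathbb E\sup_{a\in\mathcal A,\,b\in\mathcal B}|a^{\mathsf T}G'b|\le C\big(\operatorname{rad}\mathcal A\cdot\operatorname{wid}\mathcal B+\operatorname{wid}\mathcal A\cdot\operatorname{rad}\mathcal B\big).
$$

Here $\operatorname{rad}\mathcal A=\sup_{a\in\mathcal A}\|a\|$ and $\operatorname{wid}\mathcal A=\mathbb E\sup_{a\in\mathcal A}|\langle\gamma,a\rangle|$.

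Fix a real $v\in[1,K]$. For a family $y=(y_k)$, let $\operatorname{rad}(y)$ and $\operatorname{wid}(y)$ refer to the set $\{y_V:|V|\le v\}$. Then

$$
\operatorname{rad}(y)^2\le v\Big\|\sum_ky_ky_k^{\mathsf T}\Big\|,\qquad\operatorname{wid}(y)\le Cv\sqrt{\ell_v}\max_k\|y_k\|.
$$

The first bound is Cauchy–Schwarz. For the second, scale so that $\max_k\|y_k\|=1$ and take $u=\sqrt{2\ell_v}$. We have $|\langle\gamma,y_V\rangle|\le vu+\sum_{k=1}^K(|\langle\gamma,y_k\rangle|-u)_+$, and the last sum has mean at most $Ke^{-u^2/2}\le v$.

Applying these bounds gives

$$
\begin{aligned}
\operatorname{rad}(b)&\le C\sqrt{vK/t},&\operatorname{wid}(b)&\le Cv\sqrt{\ell_v},\\
\operatorname{rad}(w)&\le C\sqrt{vK}/t,&\operatorname{wid}(w)&\le Cv\sqrt{\ell_v/t}.
\end{aligned}
$$

The family $w_k'=NG_2b_k$ satisfies the same bounds as $w$, in expectation over $G_2$. For the radius, Chevet's inequality gives

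$$
\mathbb E\|G_2\Sigma_b^{1/2}\|\le C\big(\sqrt{t\|\Sigma_b\|}+\sqrt{\operatorname{tr}\Sigma_b}\big)\le C.\tag{15}
$$

For the width, given $\gamma$, the vector $G_2^{\mathsf T}N\gamma$ is a standard Gaussian vector multiplied by $\|N\gamma\|$, and $\mathbb E\|N\gamma\|\le\|N\|_F\le\sqrt{2/t}$.

The term in parentheses in (14) has mean zero, because $\operatorname{tr}N=1$. Let $G_2'$ be an independent copy of $G_2$. The matrices $(G_2\pm G_2')/\sqrt2$ are independent and standard Gaussian. By Jensen's inequality, the expected supremum of the absolute value of that term is therefore at most $2\,\mathbb E\sup_{|V|\le v}|(w_V')^{\mathsf T}G_2'b_V|$. Chevet's inequality now applies to both terms and yields

$$
\mathbb E\max_{|V|\le v}|\mathcal E(V)|\le Cv\sqrt{vK\ell_v}/t.
$$

Summing over $v=K,K/2,K/4,\dots$ gives

$$
\mathbb E\max_V\frac{|\mathcal E(V)|}{|V|(m+|V|)}\le\frac Ct\sum_v\frac{\sqrt{vK\ell_v}}{m+v}\le\frac{C\sqrt n}t\le C\varepsilon.
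$$

To justify the second inequality, put $v=mh$. The summand is then at most $\sqrt{Sh(\ln(eS)+|\ln h|)}/(1+h)$, and $h$ runs through a geometric progression. Markov's inequality gives the required bound on (14) with probability $0.99$.

*4) Rounding.* Again write $v=|V|$. By (15), with probability $0.99$ every $V$ satisfies

$$
\|NMx_V\|=\|w_V+w_V'\|\le C\sqrt{vK}/t.
$$

By Hoeffding's lemma, the rounding errors satisfy the hypothesis of (12), with $d'=t\le m$. By (11), (12) and the union bound, with probability $0.99$ their contribution is, for every $V$, at most

$$
\frac{Cv\sqrt{vK\ell_v}}t+\frac{Cv(m+v)\ln S}t\le C\varepsilon v(m+v).
$$

All failure probabilities sum to less than $1/3$, even after doubling. ∎

### E. Proof of Theorem 4

Write $Y_k=\sqrt t\,x_k+g_k$ and $Y_k'=\sqrt t\,x_k+g_k'$. The error in estimating $\|x_V\|^2$ is

$$
\frac{\langle x_V,g_V\rangle+\langle x_V,g_V'\rangle}{\sqrt t}+\frac{\langle g_V,g_V'\rangle}t.\tag{16}
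$$

*1) Plain version.* By Lemma 2, the payload is $O(t)$, and each noise vector has density at most $2$ relative to the Gaussian law. An event concerning $V$ involves $2v$ noise vectors, so its probability is at most $4^v$ times its Gaussian probability. By (11), (12) and the union bound, (16) is at most

$$
Cv^2\sqrt{\ell_v/t}+Cv(m+v)(\ln S)/t\le C\varepsilon v(m+v)
$$

in absolute value, for all $V$.

*2) Shaped version: payload.* We use Hargé's inequality [15]. If a probability measure $\nu$ has an even log-concave density relative to a centered Gaussian law, then the integral of every convex function under $\nu$ is at most its integral under that Gaussian law.

Since $n>\varepsilon^{-2}$, the choices of $t$ and $u$ give

$$
t\ge\frac{\ln2}{\varepsilon^2},\qquad u\le2\varepsilon\sqrt t,\qquad\frac{\ln S}t\le2\varepsilon.\tag{17}
$$

The last bound follows from $\ln(1+\varepsilon\sqrt n)\ge\varepsilon\ln(1+\sqrt n)\ge\frac\varepsilon2\ln S$.

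For any pilots, $\mathbb E\widehat H(\gamma)\le ne^{-u^2/2}=\varepsilon^{-2}\le2t$. Under the Gaussian law tilted by $e^{-\widehat H}$, Hargé's and Markov's inequalities give the ball $\|g\|\le2\sqrt d$ probability at least $3/4$. Jensen's inequality then gives $Z_\kappa\ge\frac34e^{-2t}$. By Lemma 2, the payload is $O(t)$. The broadcast consists of the rounded pilots and has at most $(S/\varepsilon)^C$ bits.

*3) From the pilots to all devices.* Define

$$
h_V(g)=\sum_{i\in V}\big(|\langle x_i,g\rangle|-u\big)_+,\qquad\eta=\frac nK=\frac{\ln S}m,\qquad H=\eta\,h_{[K]}.
$$

Let $\nu$ be the standard Gaussian law tilted by $e^{-H}$. The function $y\mapsto(|y|-u)_+$ is $1$-Lipschitz and vanishes at zero. Symmetrization and the contraction principle [16], together with the rounding error of the pilots, give

$$
\mathbb E\sup_{\|g\|\le2\sqrt d}|\widehat H(g)-H(g)|\le Cn\sqrt{d/L}.
$$

For our choice of $L$, the supremum is at most $1$ with probability $0.99$. The ball also has $\nu$-probability at least $3/4$. On this event, Lemma 2 shows that each noise vector has density at most $\frac83e^2<20$ relative to $\nu$.

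It therefore suffices to prove tail bounds for independent noise with law $\nu$, since the union bound absorbs the factor $20^{2v}$. By Hargé's inequality, (12) holds under $\nu$. By (17), the last term of (16) is then at most $C\varepsilon v(m+v)$ in absolute value.

*4) The linear terms.* Let $\nu_V$ be the Gaussian law tilted only by the devices outside $V$, that is, by $e^{-H+\eta h_V}$. This density is again even and log-concave. Jensen's and Hargé's inequalities give

$$
\mathbb E_\nu e^{\eta h_V}=\frac1{\mathbb E_{\nu_V}e^{-\eta h_V}}\le e^{\eta\,\mathbb E_{\nu_V}h_V}\le e^{\eta\,\mathbb Eh_V(\gamma)}\le e^{\eta v}.
$$

By independence, except with probability $e^{-y}$,

$$
|\langle x_V,g_V\rangle|\le uv^2+\sum_{k\in V}h_V(g_k)\le(u+1)v^2+\frac{ym}{\ln S}.
$$

The same bound holds for $g_V'$. Take $y=Cv\ell_v$ and apply the union bound.

If $v<\varepsilon m$, clipping already gives (5). Otherwise $\ell_v\le\ln(eS/\varepsilon)\le\ln(eS\sqrt n)\le C\ln S$. By (17), the linear terms of (16) are then at most

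$$
\frac{C\big((u+1)v^2+vm\big)}{\sqrt t}\le C\varepsilon v(m+v)
$$

in absolute value. The total failure probability is less than $1/3$, which proves (5). ∎
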